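\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}{Definition}[section]
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}
\title{Envy Among Advertisers in Individually-Fair Position Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that individual fairness to users conflicts with envy-freeness among advertisers. We work in the position auction model of Chawla, Rezvan and Sauerberg \cite{CRS}, with truthful auctions that charge Myerson's payments. If such an auction fills every slot, is envy-free, and is value stable to any degree, then the advertisers' expected clicks do not depend on the bids. We then determine how much envy is necessary. With $k$ identical slots, $n\ge 6k$ advertisers, stability parameter $\ell$, and welfare ratio $1-\eta$ where $1/\ell\le\eta\le 1/4$, the least possible envy per unit of value is $\Theta\big(1/(\ell(1+\eta k)^2)\big)$. Inverse proportional allocation has envy $\Theta(1/\ell)$ for every $k$. A new pooled version of it attains the optimal order and keeps its fairness guarantees. Finally, suppose that slots may stay empty and that no advertiser gains when a rival bids more. For identical slots and every $\ell\ge1$, the best welfare ratio with no envy at all is then exactly $1/(1+H_n-H_k)$, where $H_n$ is the $n$th harmonic number.
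\end{abstract}

\section{Introduction}
We ask whether an ad auction that is fair to users can also be fair to advertisers. Sorting ads by bid can show very different pages to two nearly identical users. \emph{Value stability} \cite{CJ} rules this out. It requires that when every bid changes by a factor of at most $\lambda$, each ad's allocation changes by at most $f(\lambda)$. The standard choice is $f_\ell(\lambda)=1-\lambda^{-2\ell}$.

Chawla, Rezvan and Sauerberg \cite{CRS} brought this idea to auctions with many slots. Their Generalized Inverse Proportional Allocation (IPA) is $f_\ell$-stable, respects differences in users' preferences, and obtains a fraction
\[\rho_\ell=1-\frac{\ell^\ell}{(1+\ell)^{\ell+1}}\]
of the optimal welfare. They also compute the payments that make it truthful. One standard property of the VCG position auction is missing from this list. VCG prices are \emph{envy-free}: no advertiser prefers a rival's slot at the rival's price \cite{EOS,Var}. We determine how far the guarantees of \cite{CRS} can be improved in this direction. Since stable auctions are randomized, we ask for envy-freeness only in expectation.

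\paragraph{Exact envy-freeness.}
Any two of truthfulness, stability and envy-freeness are compatible with nearly optimal welfare. VCG and IPA cover two of the pairs, and the IPA allocation with the prices of \cite{HY} covers the third. In contrast, an auction that has all three properties and fills every slot gives each advertiser the same expected clicks as a uniformly random ranking (Theorem~\ref{thm:rigid}). This holds for every $f$ that tends to $0$ as $\lambda\to1$.

To see why, take one slot and two advertisers who both bid $s$, and raise their bids to $s+h$ one after the other. By truthfulness and stability, the first gains about $h/2$ in utility. By envy-freeness, the second is now about $h/2$ behind the first, so she has lost almost nothing. She then gains about $h/2$ from her own raise. Summing from $s=0$, two advertisers tied at $s$ each have utility $s/2$, so they pay nothing. But in a truthful auction, an advertiser who pays nothing would get the same allocation with any lower bid.

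\paragraph{How much envy is necessary.}
We measure an advertiser's envy as a fraction of her value. For $k$ identical slots, $n\ge6k$ and $\ell\ge1$, every truthful $f_\ell$-stable auction with welfare ratio $1-\eta\ge3/4$ has envy
\[\Omega\left(\frac1{\ell(1+\eta k)^2}\right),\]
even if it may leave slots empty (Theorem~\ref{thm:lower}). If the auction fills every slot and has the preference guarantee of \cite{CRS}, then even a small ratio $\rho$ forces envy $\Omega(\rho^6/(\ell k^2))$, provided $n\ge5k/\rho$ (Theorem~\ref{thm:aligned}).

\paragraph{A matching auction.}
For $\ell\ge1$ and $n>k$, the envy of IPA on identical slots is $\Theta(1/\ell)$, however many slots there are. We introduce \emph{Pooled IPA}, which smooths the allocation over ranks as well as over values. It has the same stability and preference guarantees as Generalized IPA, and it does not need to know the slots' click through rates. For any $\eta\in(0,1]$ it has welfare ratio $(1-\eta)\rho_\ell$, and its envy on $k$ identical slots is at most $5/(\ell(1+\eta k)^2)$. Thus any fixed sacrifice of welfare reduces envy by a factor of order $k^2$. The upper and lower bounds match for $1/\ell\le\eta\le1/4$ (Corollary~\ref{cor:tight}).

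\paragraph{Empty slots.}
Leaving slots empty makes exact envy-freeness possible. Among auctions in which no advertiser gains when a rival bids more, we find the optimal welfare ratio exactly, for all slot click through rates and all $\ell\ge1$ (Theorem~\ref{thm:empty}). For one slot it is $1/H_n$.

\paragraph{Organization of the paper.}
Section~\ref{sec:model} sets up the model and Section~\ref{sec:lower} gives the lower bounds. Section~\ref{sec:pooled} presents Pooled IPA, and Section~\ref{sec:empty} treats empty slots. Proofs that are not in the main text are in the appendix.

\subsection*{Related Work}
Individual fairness is due to Dwork et al.\ \cite{DHPRZ}. It was developed for single-slot ad auctions in \cite{CIJ,CJ} and for position auctions in \cite{CRS}. These papers concern fairness across users, and \cite{CJ} explicitly sets fairness across advertisers aside. Goldberg, Fanti and Shah \cite{GFS} study stable lotteries that select $k$ candidates, and compare stability with similar treatment of the candidates. Their model has no payments.

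The closest work on combining truthfulness with envy-freeness is by Cohen et al.\ \cite{CFFKO}. They characterize the allocation rules that admit one payment rule with both properties, using cycles of incentive and envy constraints. They also give a rule that admits each property only separately. Our Lemma~\ref{lem:tie} adds up a chain of constraints of this kind. Its new feature is that stability makes the allocation terms cancel, so that it applies to every stable rule.

Goldberg and Hartline \cite{GH} show that truthfulness and envy-freeness together limit revenue. Ashlagi and Serizawa \cite{AS} derive the Vickrey rule from truthfulness and anonymity for deterministic auctions. Fotakis, Tzamos and Zampetakis \cite{FTZ} prove a ``constant or discontinuous'' dichotomy for social choice rules, from scale invariance, strong anonymity and participation. We know of no earlier tradeoff among envy, stability and welfare.

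Our constructions use several known ideas. The pooling step computes Fujishige's lexicographically optimal base \cite{Fuj}, and is related to the projections used in differentiable sorting \cite{BTBD}. Its welfare analysis follows the variational arguments used for the price of anarchy \cite{JT,CSS}. The auction of Section~\ref{sec:empty} avoids envy by making each allocation independent of higher bids, as in serial cost sharing \cite{MS} and the clinching auction \cite{DHH}.

\section{Models and Definitions}\label{sec:model}
There are $k$ slots and $n\ge k$ advertisers. Click through rates (CTRs) are separable: ad $i$ in slot $j$ is clicked with probability $\alpha_i\beta_j$, where $1\ge\beta_1\ge\dots\ge\beta_k\ge0$ and $\beta_1>0$. We put $\beta_j=0$ for $j>k$ and $B_r=\beta_1+\dots+\beta_r$. The slots are \emph{identical} if $\beta_1=\dots=\beta_k=1$.

We write $v_i>0$ for the \emph{effective value} of advertiser $i$, which is her per-click value times $\alpha_i$, and we also call it her bid. The stability conditions of \cite{CRS} force allocations to depend on per-click values and on $\alpha$ only through $v$.

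A mechanism maps $v$ to a nonnegative $n\times k$ matrix $M(v)$ whose row and column sums are at most $1$. The entry $M_{ij}$ is the probability that ad $i$ appears in slot $j$. The mechanism \emph{fills every slot} if all column sums equal $1$, as is required in \cite{CRS}. Let $a_i^{(j)}=M_{i1}+\dots+M_{ij}$. The \emph{exposure} of advertiser $i$ is
\begin{equation}\label{eq:exposure}
x_i=\sum_j\beta_jM_{ij}=\sum_j(\beta_j-\beta_{j+1})\,a_i^{(j)}\in[0,1],
\end{equation}
and she receives $\alpha_ix_i$ expected clicks. Any $r$ advertisers have total exposure at most $B_r$. Our lower bounds fix $\beta$ and allow the mechanism to depend on it.

\paragraph{Truthfulness.}
A mechanism is \emph{truthful} if $x_i$ is nondecreasing in $v_i$ and advertiser $i$ makes the expected payment $p_i=v_ix_i-u_i$, where
\[u_i(v)=\int_0^{v_i}x_i(z,v_{-i})\,dz\]
is her utility. These are the payments used in \cite{CRS}. By Myerson's lemma \cite{Mye}, they are the only incentive compatible payments that are nonnegative and individually rational.

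\subsection{Social Welfare}
The welfare is $\sum_iv_ix_i$. If $v_1\ge\dots\ge v_n$, its maximum is $\OPT(v)=\sum_j\beta_jv_j$. A mechanism has \emph{welfare ratio} $\rho$ if its welfare is at least $\rho\,\OPT(v)$ for all $v$.

\subsection{Fairness}
Throughout, $f$ is nondecreasing and $f(\lambda)\to0$ as $\lambda\to1$. Note that $f_\ell(\lambda)\le2\ell\ln\lambda$.

\begin{definition}[Stability]
For profiles $v,v'$ let $\lambda=\max_i\max\{v_i/v_i',v_i'/v_i\}$. A mechanism is \emph{$f$-stable} if $|x_i(v)-x_i(v')|\le f(\lambda)$ for all $i,v,v'$. It is \emph{ordered $f$-stable} if the same bound holds for every $a_i^{(j)}$.
\end{definition}
The second condition is equivalent to the ordered value stability of \cite{CRS}, and by \eqref{eq:exposure} it implies the first. The other two stability notions of \cite{CRS} bound the change in each entry of $M$ by $2f$ or less, so they imply $2kf$-stability.

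\begin{definition}[Alignment]
A mechanism is \emph{cross-monotone} if $x_i$ is nonincreasing in $v_{i'}$ for all $i'\ne i$. It is \emph{scale-free} if multiplying all bids by a constant leaves $x$ unchanged. It is \emph{aligned} if it fills every slot and has both properties.
\end{definition}
Alignment is the content of the guarantee for users with different preferences in \cite[Definition~4.1]{CRS}. In terms of effective values, that guarantee says that $\sum_{i\in S}a_i^{(j)}(v)\ge\sum_{i\in S}a_i^{(j)}(v')$ whenever the ratios $v_i/v_i'$ inside $S$ are at least those outside $S$. Taking $S$ to be a singleton gives scale-freeness and cross-monotonicity. Conversely, a mechanism that does not depend on $\beta$ and is aligned for every $\beta$ has the guarantee \cite[Lemma~4.1]{CRS}.

\begin{definition}[Envy]
The envy of advertiser $i$ for advertiser $i'$ is
\[E_{ii'}=(v_ix_{i'}-p_{i'})-(v_ix_i-p_i)=u_{i'}-u_i+(v_i-v_{i'})x_{i'}.\]
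A mechanism is \emph{$\eps$-envy-free} if $E_{ii'}\le\eps v_i$ for all $i,i',v$, and its \emph{envy} is the least such $\eps$. It is \emph{envy-free} if its envy is $0$.
\end{definition}
Thus $E_{ii'}$ is what $i$ would gain by taking over the lottery over slots and the expected payment of $i'$.

\paragraph{Anonymity.}
A mechanism is \emph{anonymous} if permuting the bids permutes the exposures in the same way. Exposures, utilities and the quantities $E_{ii'}$ are linear in $M$. Averaging a mechanism over all relabelings of the advertisers therefore makes it anonymous and preserves every property defined above.

\section{Lower Bounds}\label{sec:lower}
All of our lower bounds come from one observation. In a stable auction with little envy, a group of tied advertisers nearly obeys the payment identity of a single advertiser.

\subsection{Exact Envy-Freeness}
\begin{theorem}\label{thm:rigid}
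Fix any $\beta$ and $f$. If a truthful, $f$-stable, envy-free mechanism fills every slot, then $x_i(v)=B_k/n$ and $p_i(v)=0$ for all $i$ and $v$.
\end{theorem}

The proof rests on the following lemma. It uses no feasibility constraint other than $0\le x_i\le1$.

\begin{lemma}\label{lem:tie}
Consider an anonymous truthful mechanism and a group $G$ of $r$ advertisers, and fix the bids outside $G$. Let $X(s)$ and $U(s)$ be the exposure and utility of a member of $G$ when all members bid $s$.
\begin{enumerate}
\item[(a)] If the mechanism is $f$-stable and envy-free, then $U(s)=\int_0^sX(z)\,dz$ for all $s$.
\item[(b)] If it is $f_\ell$-stable with $\ell\ge1$ and $\eps$-envy-free, then $\big|U(1)-\int_0^1X(z)\,dz\big|\le7r\sqrt{\ell\eps}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $D(s)=U(s)-\int_0^sX$, so that $|D(s)|\le s$. Fix $s<s'$, and put $h=s'-s$ and $\delta=f(s'/s)$. Consider the profiles in which all members of $G$ bid in $[s,s']$. By anonymity and stability, the exposures of all members at all these profiles lie in one interval $I$ of length $\delta$. Let $E\ge0$ be an upper bound on the envy between members at these profiles.

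Raise the members from $s$ to $s'$ one at a time. After $q$ raises, let $u_q^+$ be the utility of a raised member and $u_q^-$ that of an unraised member. Then $u_0^-=U(s)$ and $u_r^+=U(s')$. Truthfulness gives
\[u_q^+-u_{q-1}^-\in hI\qquad(1\le q\le r).\]
The two envy constraints between a raised and an unraised member give
\[u_q^+-u_q^-\in hI+[-E,E]\qquad(1\le q<r).\]
Hence $|u_q^--u_{q-1}^-|\le h\delta+E$ for $1\le q<r$. Also, both $u_r^+-u_{r-1}^-$ and $\int_s^{s'}X$ lie in $hI$. Adding up,
\begin{equation}\label{eq:step}
|D(s')-D(s)|\le r(h\delta+E).
\end{equation}

For (a), sum \eqref{eq:step} with $E=0$ over the grid $s,s/\lambda,s/\lambda^2,\dots$. This gives $|D(s)|\le rsf(\lambda)$, and we let $\lambda\to1$.

For (b), we may assume $\eps>0$ and take $E=\eps$. Let $N=\lceil\sqrt{12\ell/\eps}\rceil$, and use the grid $(m/N)^2$ for $1\le m\le N$. The step from $m$ to $m+1$ has $h=(2m+1)/N^2$ and $\delta\le4\ell/m$, so $h\delta\le12\ell/N^2$. Therefore
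\[|D(1)|\le\frac1{N^2}+r(N-1)\Big(\frac{12\ell}{N^2}+\eps\Big)\le r\Big(\frac{12\ell}N+(N-1)\eps\Big)\le2r\sqrt{12\ell\eps}\le7r\sqrt{\ell\eps}.\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
Adding $E_{ii'}\le0$ and $E_{i'i}\le0$ shows that $v_i>v_{i'}$ implies $x_i\ge x_{i'}$. Suppose first that the mechanism is anonymous, and let $\mu=B_k/n$. Exposures sum to $n\mu$, so a lowest bidder always has exposure at most $\mu$.

Fix $v_1\ge\dots\ge v_n$. For $0<s\le v_1$, let $v(s)$ be the profile in which advertiser $n$ bids $s$ and each other advertiser $i$ bids $\max\{v_i,s\}$. This path consists of at most $n$ pieces. On each piece, a fixed group containing $n$ moves together while the other bids stay fixed. Applying Lemma~\ref{lem:tie}(a) to each piece gives
\[u_n(v_1,\dots,v_1)=\int_0^{v_1}x_n(v(s))\,ds.\]
Applying it to the group of all advertisers shows that the left side equals $v_1\mu$. The integrand is continuous and at most $\mu$, so it equals $\mu$ everywhere. At $s=v_n$ this says that the smallest exposure at $v$ is $\mu$. Hence all exposures are $\mu$.

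Now take an arbitrary mechanism and a profile with distinct bids, and let $v_i>v_{i'}$. The difference $x_i-x_{i'}$ is nonnegative under every relabeling of the mechanism. Its average is zero by the anonymous case, so it is zero under every relabeling. Continuity covers profiles with ties. Finally, constant exposures give zero payments.
\end{proof}

\subsection{Approximate Envy-Freeness}
The next theorem assumes neither alignment nor that slots are filled. It applies to every stable auction that matches the welfare of IPA, since $\rho_\ell\ge3/4$ for $\ell\ge1$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ such that the following holds for $k$ identical slots, $n\ge6k$, $\ell\ge1$ and $0<\eta\le1/4$. Every truthful, $f_\ell$-stable, $\eps$-envy-free mechanism with welfare ratio $1-\eta$ has
\[\eps\ge\frac{c_0}{\ell(1+\eta k)^2}.\]
\end{theorem}

The idea is to reach one profile along two paths. On the first path, $2m$ advertisers rise together while competing for $m$ slots, so good welfare requires each to be shown about half the time. On the second, $m$ of them start at the top and the other $m$ rise to meet them, so good welfare requires the risers to be shown rarely. Lemma~\ref{lem:tie} says that the two paths must produce nearly the same utility.

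This argument works for any $\beta$. Let $\xi(\theta)=\int_0^1\min\{1,\theta/s\}\,ds$, which equals $\theta(1+\ln(1/\theta))$ for $0<\theta\le1$.

\begin{lemma}\label{lem:paths}
Fix $\beta$, $\ell\ge1$, and integers $1\le m\le j$ with $j+m\le n$. Every truthful, $f_\ell$-stable, $\eps$-envy-free mechanism with welfare ratio $1-\eta$ satisfies
\[21m\sqrt{\ell\eps}\ \ge\ \frac{2B_j-B_{j-m}-B_{j+m}}{2m}-2\,\xi\Big(\frac{\eta B_{j+m}}m\Big).\]
\end{lemma}
For example, $j=m=1$ gives $\eps=\Omega((\beta_1-\beta_2)^2/\ell)$ whenever $\beta_1-\beta_2\ge8\xi(2\eta)$.

\subsection{Aligned Mechanisms}
With the preference guarantee of \cite{CRS}, the lower bound extends to every constant welfare ratio.

\begin{theorem}\label{thm:aligned}
Consider $k$ identical slots, $\ell\ge1$, $0<\rho\le1$ and $n\ge5k/\rho$. Every truthful, aligned, $f_\ell$-stable, $\eps$-envy-free mechanism with welfare ratio $\rho$ has
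\[\eps\ge\frac{\rho^6}{910^2\,\ell k^2}.\]
\end{theorem}
Some condition on $n$ is needed, because the uniform lottery has ratio $k/n$ and no envy. We have not optimized the constants, and we do not claim that the exponent of $\rho$ is tight. The proofs of Theorems~\ref{thm:lower} and~\ref{thm:aligned} use the envy constraint only in the form $E_{ii'}\le\eps$ at profiles with all bids at most $1$. Both theorems therefore hold under the weaker requirement $E_{ii'}\le\eps\|v\|_\infty$.

\section{Pooled Inverse Proportional Allocation}\label{sec:pooled}
We now match the lower bounds. Under IPA, one rival can push an advertiser from almost certain display to almost certain exclusion, and this is what creates large envy. Our mechanism limits the influence of any one rival.

\subsection{Pooled IPA}
The subroutine takes $\ell>0$ and a \emph{schedule} $0\le c_1\le\dots\le c_n\le1$. Here $c_r$ is the amount to withhold from the advertiser of rank $r$ when the bids are far apart. Write $C_r=c_1+\dots+c_r$.

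\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\textbf{Pooled allocation with schedule $c$.}
\begin{enumerate}
\item Sort so that $v_1\ge\dots\ge v_n$. Set $w_i=v_i^{-\ell}$ and $W_r=w_1+\dots+w_r$.
\item Take the least concave majorant of the points $(W_r,C_r)$, $0\le r\le n$. Let $t_i$ be its slope on $[W_{i-1},W_i]$.
\item Withhold $b_i=t_iw_i$ from advertiser $i$, and return $a_i=1-b_i$.
\end{enumerate}
\end{minipage}}
\end{center}

A \emph{pool} is a maximal run of advertisers with the same slope. Within a pool, the amounts withheld are proportional to $v_i^{-\ell}$. The schedule with $k$ zeros followed by $n-k$ ones gives $b_i=\min\{1,t_1w_i\}$, which is the $k$-unit IPA of \cite{CRS}. Below, $w(S)=\sum_{i\in S}w_i$.

\begin{lemma}\label{lem:structure}
The pooled allocation has the following properties.
\begin{enumerate}
\item[(a)] We have $c_1\le b_i\le c_n$, and $\sum b_i=\sum c_i$ over each pool.
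\item[(b)] The slopes are given by
\[t_i=\max_{S\ni i}\ \min_{R\subseteq S\setminus\{i\}}\frac{C_{|S|}-C_{|R|}}{w(S\setminus R)}.\]
If $t_i>0$, the maximum is attained at $S=\{i':t_{i'}\ge t_i\}$.
\item[(c)] If $\kappa\ge1$ and $c_{r+1}\le\kappa c_r$ for all $r<n$, then an arbitrary change in one rival's bid changes $t_i$ by a factor of at most $\kappa$.
\item[(d)] With the other bids fixed, the integral of $a_i\,d\ln v_i+a_{i'}\,d\ln v_{i'}$ around any axis-parallel rectangle is zero.
\end{enumerate}
\end{lemma}

Fix $\eta\in(0,1]$ and let $q=2/\eta$. For $T\ge1$ consider the schedule
\[c_r=\min\{1,e^{q(r/T-1)}\}.\]
As $T$ grows, it decreases continuously from the constant $1$ towards the constant $e^{-q}$. Continue this family with the constant schedules from $e^{-q}$ down to $0$. For $0\le j\le k$, let $c^{(j)}$ be the member of the family with $\sum_r(1-c_r^{(j)})=j$, and let $a^{(j)}$ be the pooled allocation with schedule $c^{(j)}$. Following the telescoping construction of \cite{CRS}, \emph{Pooled IPA with parameters $\ell,\eta$} returns
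\[M_{\cdot,j}=a^{(j)}-a^{(j-1)}\qquad(1\le j\le k).\]
This matrix does not depend on $\beta$.

\begin{fact}\label{fact:schedule}
For $j\ge1$, the schedule $c^{(j)}$ satisfies $c_{r+1}\le e^{2/(\eta j)}c_r$ for all $r<n$, and $C_r\le\eta r$ for all $r\le j$.
\end{fact}

\paragraph{Feasibility.}
By Lemma~\ref{lem:structure}(a), the vector $a^{(j)}$ lies in $[0,1]^n$ and sums to $j$. By part (b), lowering the schedule lowers every slope, so $a^{(j)}\ge a^{(j-1)}$. Thus $M$ is nonnegative, its columns sum to $1$, and its rows sum to at most $1$.

\subsection{Fairness}
\begin{theorem}\label{thm:fair}
For every $\beta$, Pooled IPA is truthful, aligned and ordered $f_\ell$-stable.
\end{theorem}
\begin{proof}
By \eqref{eq:exposure}, it suffices to consider one schedule. Lemma~\ref{lem:structure}(b) shows that the rule is anonymous, and that $t_i$ is nonincreasing in every weight and homogeneous of degree $-1$ in $w$. Hence $a_i=1-t_iw_i$ is scale-free and cross-monotone. Since $\sum_ia_i$ is constant, $a_i$ is nondecreasing in $v_i$.

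If all bids change by a factor of at most $\lambda$, then $w_i$ and $t_i$ each change by a factor of at most $\lambda^\ell$. So $b_i'\ge\lambda^{-2\ell}b_i\ge b_i-f_\ell(\lambda)$, and the same holds with the two profiles exchanged.
\end{proof}

\subsection{Social Welfare}
\begin{theorem}\label{thm:welfare}
For every $\beta$, Pooled IPA has welfare ratio $(1-\eta)\rho_\ell$.
\end{theorem}
\begin{proof}
Sort the bids and take $c=c^{(j)}$. The quantity $v_ib_i^{1/\ell}=t_i^{1/\ell}$ is constant on each pool, so $\sum_iv_ib_i^{1/\ell}(b_i-c_i)=0$ by Lemma~\ref{lem:structure}(a). We also have $b_i-c_i\le b_i(1-c_i)$ and $\max_{0\le b\le1}b(1-b^{1/\ell})=1-\rho_\ell$. Therefore
\[\sum_iv_i(b_i-c_i)=\sum_iv_i(1-b_i^{1/\ell})(b_i-c_i)\le(1-\rho_\ell)\sum_iv_i(1-c_i).\]
Rearranging gives $\sum_iv_ia_i^{(j)}\ge\rho_\ell\sum_iv_i(1-c_i)$. By Fact~\ref{fact:schedule}, $\sum_{i\le r}(1-c_i)\ge(1-\eta)\min\{r,j\}$ for all $r$. Summation by parts then gives $\sum_iv_i(1-c_i)\ge(1-\eta)(v_1+\dots+v_j)$. Multiply by $\beta_j-\beta_{j+1}$ and sum over $j$.
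\end{proof}

\subsection{Envy}
\begin{theorem}\label{thm:envy}
For every $\beta$, the envy of Pooled IPA is at most
\[\frac5\ell\sum_{j=1}^k\frac{\beta_j-\beta_{j+1}}{(1+\eta j)^2}.\]
\end{theorem}
The main step is a bound for a single schedule, where we regard $a_i$ as the exposure.

\begin{lemma}\label{lem:envy}
The pooled allocation with any schedule has envy at most $1/(e\ell)$. If $\kappa\ge1$ and $c_{r+1}\le\kappa c_r$ for all $r<n$, it also has envy at most $(\ln\kappa)^2/(2\ell)$.
\end{lemma}
By this lemma and Fact~\ref{fact:schedule}, the envy of $a^{(j)}$ is at most
\[\frac1\ell\min\Big\{\frac1e,\frac2{(\eta j)^2}\Big\}\le\frac5{\ell(1+\eta j)^2}.\]
Theorem~\ref{thm:envy} follows from \eqref{eq:exposure} by linearity. We can now compare the upper and lower bounds.

\begin{corollary}\label{cor:tight}
Consider truthful $f_\ell$-stable mechanisms for $k$ identical slots.
\begin{enumerate}
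\item[(a)] If $n\ge6k$ and $1/\ell\le\eta\le1/4$, the least envy compatible with welfare ratio $1-\eta$ is $\Theta\big(1/(\ell(1+\eta k)^2)\big)$.
\item[(b)] Fix $0<\rho<3/4$. If $n\ge5k/\rho$ and $\ell\ge1$, the least envy compatible with alignment and welfare ratio $\rho$ is $\Theta(1/(\ell k^2))$, with constants that depend on $\rho$.
\end{enumerate}
Pooled IPA attains both bounds.
\end{corollary}
\begin{proof}
The lower bounds are Theorems~\ref{thm:lower} and~\ref{thm:aligned}. For (a), run Pooled IPA with parameter $\eta/2$ and use $1-\rho_\ell\le1/(e\ell)\le\eta/2$. For (b), run it with parameter $1-4\rho/3$.
\end{proof}

Part (a) reaches the smallest feasible loss $\eta$ up to a constant factor. Indeed, when all bids are equal, some $k$ advertisers have total exposure at most $k/2$. If their bids rise by a factor $1+1/(8\ell)$, stability keeps this total at most $3k/4$. Hence $\eta=\Omega(1/\ell)$.

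Without pooling, additional slots do not reduce envy.

\begin{proposition}\label{prop:ipa}
For $k$ identical slots, $n>k$ and $\ell\ge1$, the envy of Generalized IPA is $\Theta(1/\ell)$, with constants independent of $n$ and $k$.
\end{proposition}

\section{Leaving Slots Empty}\label{sec:empty}
Theorem~\ref{thm:rigid} uses the requirement that every slot is filled. For cross-monotone mechanisms, we find exactly what is gained by dropping it. Let
\[\rho^*(\beta)=\min_{1\le m\le n}\frac{B_m}{\sum_{r=1}^mB_r/r}.\]
For $k$ identical slots, $\rho^*=1/(1+H_n-H_k)$.

\begin{theorem}\label{thm:empty}
Fix $\beta$, and allow slots to stay empty. For every $f$, no truthful, cross-monotone, $f$-stable, envy-free mechanism has welfare ratio above $\rho^*(\beta)$. This ratio is attained by a truthful, cross-monotone, scale-free, envy-free mechanism that is $f_\ell$-stable for all $\ell\ge1$.
\end{theorem}

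Let $N(y)$ be the number of bids that are at least $y$. The optimal mechanism has exposures
\begin{equation}\label{eq:serial}
x_i(v)=\int_0^1g\big(N(\theta v_i)\big)\,d\theta,\qquad\text{where } g(r)=\rho^*B_r/r.
\end{equation}
For identical slots, setting $M_{ij}=x_i/k$ makes it ordered $f_\ell$-stable as well.

We do not know whether, without cross-monotonicity, exact envy-freeness allows a welfare ratio independent of $n$. For $f_\ell$-stable mechanisms with identical slots and $n/k$ large, inequality~\eqref{eq:wide} in the appendix rules out a ratio of $0.683$.

\begin{thebibliography}{99}\small
\bibitem{AS} I. Ashlagi and S. Serizawa. Characterizing Vickrey allocation rule by anonymity. \emph{Social Choice and Welfare}, 2012.
\bibitem{BTBD} M. Blondel, O. Teboul, Q. Berthet, and J. Djolonga. Fast differentiable sorting and ranking. In \emph{ICML}, 2020.
\bibitem{CIJ} S. Chawla, C. Ilvento, and M. Jagadeesan. Multi-category fairness in sponsored search auctions. In \emph{FAT*}, 2020.
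\bibitem{CJ} S. Chawla and M. Jagadeesan. Individual fairness in advertising auctions through inverse proportionality. In \emph{ITCS}, 2022.
\bibitem{CRS} S. Chawla, R. Rezvan, and N. Sauerberg. Individually-fair auctions for multi-slot sponsored search. In \emph{FORC}, 2022. Numbering follows the arXiv version.
\bibitem{CFFKO} E. Cohen, M. Feldman, A. Fiat, H. Kaplan, and S. Olonetsky. On the interplay between incentive compatibility and envy freeness. arXiv:1003.5328, 2010.
\bibitem{CSS} J. Correa, A. Schulz, and N. Stier-Moses. A geometric approach to the price of anarchy in nonatomic congestion games. \emph{Games and Economic Behavior}, 2008.
\bibitem{DHH} N. Devanur, B. Ha, and J. Hartline. Prior-free auctions for budgeted agents. In \emph{EC}, 2013.
\bibitem{DHPRZ} C. Dwork, M. Hardt, T. Pitassi, O. Reingold, and R. Zemel. Fairness through awareness. In \emph{ITCS}, 2012.
\bibitem{EOS} B. Edelman, M. Ostrovsky, and M. Schwarz. Internet advertising and the generalized second-price auction. \emph{American Economic Review}, 2007.
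\bibitem{FTZ} D. Fotakis, C. Tzamos, and E. Zampetakis. Who to trust for truthfully maximizing welfare? arXiv:1507.02301, 2015.
\bibitem{Fuj} S. Fujishige. Lexicographically optimal base of a polymatroid with respect to a weight vector. \emph{Mathematics of Operations Research}, 1980.
\bibitem{GFS} A. Goldberg, G. Fanti, and N. Shah. Smooth partial lotteries for stable randomized selection. arXiv:2605.20069, 2026.
\bibitem{GH} A. V. Goldberg and J. Hartline. Envy-free auctions for digital goods. In \emph{EC}, 2003.
\bibitem{HY} J. Hartline and Q. Yan. Envy, truth, and profit. In \emph{EC}, 2011.
\bibitem{JT} R. Johari and J. Tsitsiklis. Efficiency loss in a network resource allocation game. \emph{Mathematics of Operations Research}, 2004.
\bibitem{MOA} A. Marshall, I. Olkin, and B. Arnold. \emph{Inequalities: Theory of Majorization and Its Applications}. Springer, 2011.
\bibitem{MS} H. Moulin and S. Shenker. Serial cost sharing. \emph{Econometrica}, 1992.
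\bibitem{Mye} R. Myerson. Optimal auction design. \emph{Mathematics of Operations Research}, 1981.
\bibitem{Var} H. Varian. Position auctions. \emph{International Journal of Industrial Organization}, 2007.
\end{thebibliography}

\appendix
\section{Deferred Proofs from Section~\ref{sec:lower}}
In this section we assume, without loss of generality, that the mechanism is anonymous.

\begin{proof}[Proof of Lemma~\ref{lem:paths}]
Let advertisers $1,\dots,j-m$ bid $1$, and let the advertisers after $j+m$ bid a small $\zeta>0$. The latter contribute at most $k\zeta$ to the welfare. Put $\Delta=\eta B_{j+m}+k\zeta$. Whenever all bids are at most $1$, the welfare guarantee implies
\begin{equation}\label{eq:loss}
\sum_{i\le j+m}v_ix_i\ge\sum_{i\le j+m}\beta_iv_i-\Delta.
\end{equation}

\emph{First path.} Let the $2m$ advertisers $j-m+1,\dots,j+m$ bid $s\le1$, and let $X(s)$ be their common exposure. The left side of \eqref{eq:loss} is at most $B_{j-m}+2msX(s)$. The sum on the right is $B_{j-m}+s(B_{j+m}-B_{j-m})$. Together with $X\ge0$, this gives
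\[X(s)\ge\frac{B_{j+m}-B_{j-m}}{2m}-\min\Big\{1,\frac\Delta{ms}\Big\}.\]

\emph{Second path.} Let advertisers $1,\dots,j$ bid $1$. Let the next $m$ bid $s<1$, with common exposure $X'(s)$. The left side of \eqref{eq:loss} is at most $B_{j+m}-(1-s)mX'(s)$. The sum on the right is $B_{j+m}-(1-s)(B_{j+m}-B_j)$. Together with $X'\le1$, this gives
\[X'(s)\le\frac{B_{j+m}-B_j}m+\min\Big\{1,\frac\Delta{m(1-s)}\Big\}.\]

At $s=1$ the paths reach the same profile, and advertiser $j+m$ belongs to both moving groups. By Lemma~\ref{lem:tie}(b),
\[7(2m+m)\sqrt{\ell\eps}\ge\int_0^1(X-X')\ge\frac{2B_j-B_{j-m}-B_{j+m}}{2m}-2\xi(\Delta/m).\]
Now let $\zeta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose first that $\eta<1/20$. Apply Lemma~\ref{lem:paths} with $j=k$ and $m=\lfloor20\eta k\rfloor+1\le k$. Since $\eta k/m<1/20$ and $\xi(1/20)<1/5$, we get $21m\sqrt{\ell\eps}\ge1/10$. This suffices because $m\le20(1+\eta k)$.

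For larger $\eta$ we use larger groups. Take an integer $R\ge2$ with $Rk\le n$, and let the advertisers after $Rk$ bid $\zeta$. On the first path, the first $Rk$ advertisers bid $s$. The welfare guarantee gives
\[RX(s)\ge1-\eta-\min\{1,\zeta/s\}.\]
On the second path, $k$ of them bid $1$ and the other $(R-1)k$ bid $s$. Let $F=(R-1)kX'(s)\le k$ be the total exposure of the latter. The welfare is at most $k-(1-s)F+k\zeta$, and the optimum is $k$. Hence
\[(R-1)X'(s)\le\min\Big\{1,\frac{\eta+\zeta}{1-s}\Big\}.\]
Applying Lemma~\ref{lem:tie}(b) to both paths and letting $\zeta\to0$ yields, for every $\eta\in(0,1)$,
\begin{equation}\label{eq:wide}
14Rk\sqrt{\ell\eps}\ge\frac{1-\eta}R-\frac{\xi(\eta)}{R-1}.
\end{equation}
For $R=6$ and $\eta\le1/4$, the right side is at least $1/8-\xi(1/4)/5>1/200$. When $\eta\ge1/20$ we have $k\le20(1+\eta k)$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:aligned}]
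Put $r=\lceil4k/\rho\rceil\le5k/\rho$, $s=\rho/4$ and $\gamma=7\sqrt{\ell\eps}$.

\emph{Reduction to $r$ advertisers.} Let the advertisers after $r$ bid $\zeta$, and let $\zeta\to0$. By cross-monotonicity, the exposures of the first $r$ advertisers converge. Their utilities converge by bounded convergence. The limiting rule, which we again call $x$, is anonymous, truthful, cross-monotone, scale-free, $f_\ell$-stable and $\eps$-envy-free, and it has welfare ratio $\rho$.

Let $Y(v)\le k$ be its total exposure. Before the limit, raising one of the first $r$ bids can only lower the exposures of the last $n-r$ advertisers, and all exposures sum to $k$. So $Y$ is nondecreasing in every bid. It is also scale-free, and every profile lies below a multiple of every other. Hence $Y$ is constant.

\emph{Low bidders keep most of their exposure.} Apply Lemma~\ref{lem:tie}(b) to all $r$ advertisers. When they all bid $1$, each has utility at least $Y/r-r\gamma$. By scale-freeness, when they all bid $s$, each has utility at least $s(Y/r-r\gamma)$.

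Let $v$ be the profile in which the first $k$ advertisers bid $1$ and the others bid $s$, and let $i=k+1$. Let $X(z)$ be the exposure of $i$ when advertisers $1,\dots,k+1$ bid $z$ and the others bid $s$. Cross-monotonicity gives two bounds. For $z\le s$, $X(z)$ is at least the exposure of $i$ when she bids $z$ and everyone else bids $s$. For $s\le z\le1$, $X(z)\ge x_i(z,v_{-i})$. Lemma~\ref{lem:tie}(b) for this group of $k+1$ advertisers now gives
\[u_i(1,v_{-i})\ge\int_0^1X-(k+1)\gamma\ge s\Big(\frac Yr-r\gamma\Big)+\int_s^1x_i(z,v_{-i})\,dz-2k\gamma.\]
Subtracting the last integral leaves $u_i(v)$ on the left. Since $u_i(v)\le s\,x_i(v)$,
\[x_i(v)\ge\frac Yr-r\gamma-\frac{2k\gamma}s.\]

\emph{Welfare.} By anonymity, this bound holds for all $r-k$ low bidders. So the $k$ high bidders have total exposure at most $kY/r+r^2\gamma+2rk\gamma/s$. The low bidders contribute at most $sk$ to the welfare, and $\OPT(v)=k$. Thus
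\[\rho\le\frac kr+s+\frac{r^2\gamma}k+\frac{2r\gamma}s\le\frac\rho2+\frac{65k\gamma}{\rho^2}.\]
This gives $7\sqrt{\ell\eps}=\gamma\ge\rho^3/(130k)$.
\end{proof}

\section{Deferred Proofs from Section~\ref{sec:pooled}}
\subsection{Algorithm}
\begin{proof}[Proof of Lemma~\ref{lem:structure}]
(a) The height of the majorant at $W_r$ is $b_1+\dots+b_r$. This is at least $C_r$, with equality at both ends of every pool. So a pool $\{r,\dots,r'\}$ satisfies $\sum b_i=\sum c_i$, $b_r\ge c_r$ and $b_{r'}\le c_{r'}$. In particular its slope is nonnegative. Since the weights are sorted, $b_r\le\dots\le b_{r'}$.

(b) For $\tau>0$ let $F_\tau(S)=C_{|S|}-\tau w(S)$ and $S_\tau=\{i:t_i\ge\tau\}$. The slopes are nonincreasing, so $S_\tau$ is a prefix made of whole pools. Every set $S$ of size $r$ satisfies
\[F_\tau(S)\le C_r-\tau W_r\le\sum_{i\le r}(t_i-\tau)w_i,\]
with equality for $S=S_\tau$. Hence $S_\tau$ maximizes $F_\tau$, and no larger set does.

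We claim that $t_i\ge\tau$ if and only if some $S\ni i$ satisfies $F_\tau(S)\ge F_\tau(R)$ for all $R\subseteq S\setminus\{i\}$. If $t_i\ge\tau$, take $S=S_\tau$. Conversely, suppose that such an $S$ exists and $i\notin S_\tau$. Since $c$ is nondecreasing, $F_\tau$ is supermodular, so
\[F_\tau(S\cup S_\tau)-F_\tau(S_\tau)\ge F_\tau(S)-F_\tau(S\cap S_\tau)\ge0.\]
Then $S\cup S_\tau$ is a larger maximizer, a contradiction. The inequality $F_\tau(S)\ge F_\tau(R)$ says exactly that the ratio in (b) is at least $\tau$. Both assertions of (b) follow.

(c) Let $i'$ be the rival. Let $t^\circ$ be the value of the formula in (b) when $S$ is restricted to avoid $i'$. Then $t^\circ$ does not depend on $v_{i'}$, and $t^\circ\le t_i$. Now take $S=S'\cup\{i'\}$ with $i\in S'$ and $i'\notin S'$, and restrict the minimum to the sets $R=R'\cup\{i'\}$ with $R'\subseteq S'\setminus\{i\}$. The denominator is $w(S'\setminus R')$. The numerator is
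\[C_{|S'|+1}-C_{|R'|+1}\le\kappa\,(C_{|S'|}-C_{|R'|}).\]
Hence $t^\circ\le t_i\le\kappa t^\circ$ for every value of $v_{i'}$.

(d) As a function of $w_i$, the quantity $\max_SF_\tau(S)$ has the form $\max\{A,A'-\tau w_i\}$. Except at one point, its derivative is $-\tau$ if $i\in S_\tau$ and $0$ otherwise. So the integral of $\mathbf 1[t_i\ge\tau]\,dw_i+\mathbf 1[t_{i'}\ge\tau]\,dw_{i'}$ around a rectangle is zero. Integrating over $\tau>0$ gives the same for $t_i\,dw_i+t_{i'}\,dw_{i'}$. Finally, $t_i\,dw_i=\ell(a_i-1)\,d\ln v_i$, and $d\ln v_i$ integrates to zero around a rectangle.
\end{proof}

\begin{proof}[Proof of Fact~\ref{fact:schedule}]
For the constant schedules both claims are immediate, since $e^{-q}\le\eta$. Otherwise, each term $1-c_r$ is less than $1$ and vanishes for $r\ge T$. These terms sum to $j$, so at least $j+1$ of them are positive, and $T>j+1$. Hence $c_{r+1}/c_r\le e^{q/(j+1)}$, and
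\[C_j\le\sum_{d\ge1}e^{-qd/(j+1)}\le\frac{j+1}q\le\eta j.\]
The averages $C_r/r$ are nondecreasing in $r$, so $C_r\le\eta r$ for $r\le j$.
\end{proof}

\subsection{Envy}
We begin with two identities that hold for every anonymous truthful mechanism. Take any two advertisers, name them $1$ and $2$ so that $v_1\ge v_2$, and fix the other bids. Let $\phi(z,y)$ be the exposure of either one when she bids $z$ and the other bids $y$. Then $u_1=\int_0^{v_1}\phi(z,v_2)\,dz$ and $u_2=\int_0^{v_2}\phi(z,v_1)\,dz$, so
\begin{align}
E_{21}&=\int_0^{v_2}[\phi(z,v_2)-\phi(z,v_1)]\,dz-\int_{v_2}^{v_1}[x_1-\phi(y,v_2)]\,dy,\label{eq:up}\\
E_{12}&=-\int_0^{v_2}[\phi(z,v_2)-\phi(z,v_1)]\,dz-\int_{v_2}^{v_1}[\phi(y,v_2)-x_2]\,dy.\label{eq:down}
\end{align}
If the mechanism is cross-monotone, all the bracketed terms are nonnegative. In particular $E_{12}\le0$.

\begin{proof}[Proof of Lemma~\ref{lem:envy}]
The proof of Theorem~\ref{thm:fair} shows that the pooled allocation is anonymous, truthful and cross-monotone. So we only need to bound $E_{21}$. Fix $0<\zeta<v_2$. Lemma~\ref{lem:structure}(d) on the rectangle $[\zeta,v_2]\times[v_2,v_1]$ gives
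\[\int_\zeta^{v_2}[\phi(z,v_2)-\phi(z,v_1)]\frac{dz}z=\int_{v_2}^{v_1}[\phi(y,\zeta)-\phi(y,v_2)]\frac{dy}y.\]
In \eqref{eq:up}, the range $z<\zeta$ contributes at most $\zeta$. Use $1\le v_2/z$ on the rest of the first integral and $1\ge v_2/y$ on the second. With the identity above, this yields
\[E_{21}\le\zeta+v_2\int_{v_2}^{v_1}[\phi(y,\zeta)-x_1]\frac{dy}y=\zeta+\frac{v_2}\ell J,\qquad J=\int_{w_1}^{w_2}[b_1-\omega\,t(\omega)]\frac{d\omega}\omega.\]
Here we substituted $\omega=y^{-\ell}$, and $t(\omega)$ is the slope of one of the two advertisers when her weight is $\omega$ and the other bids $\zeta$. The function $t(\omega)$ is nonincreasing, and the amount withheld, $\omega\,t(\omega)$, is nondecreasing. The symbols $t_1,t_2,b_1,b_2$ refer to the original profile, where $t_1\ge t_2$. Since $\zeta$ is arbitrary, it suffices to bound $J$.

\emph{Case 1: $t_1>t_2$.} By Lemma~\ref{lem:structure}(b), the maximum defining $t_1$ is attained at a set that excludes advertiser $2$. The value of this set does not depend on her bid, so $t(w_1)\ge t_1$. Thus $\omega\,t(\omega)\ge b_1$ for all $\omega\ge w_1$, and $J\le0$.

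\emph{Case 2: $t_1=t_2$.} We may assume $b_1>0$, as otherwise $J\le0$. Then $w_2/w_1=b_2/b_1\le1/b_1$, so
\[J\le b_1\ln(1/b_1)\le1/e.\]
If $c_{r+1}\le\kappa c_r$ for all $r$, then Lemma~\ref{lem:structure}(c), applied to advertiser $2$, gives $t(\omega)\ge t(w_2)\ge t_2/\kappa=t_1/\kappa$ for $\omega\le w_2$. Hence
\[b_1-\omega\,t(\omega)\le b_1\Big(1-\frac\omega{\kappa w_1}\Big)\le\max\Big\{0,\ln\frac{\kappa w_1}\omega\Big\}.\]
Integrating against $d\omega/\omega$ over $\omega\ge w_1$ gives $J\le(\ln\kappa)^2/2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ipa}]
On identical slots, the exposures are those of $k$-unit IPA, so Lemma~\ref{lem:envy} gives the upper bound. For the lower bound, suppose that IPA is $\eps$-envy-free. Send $k-1$ bids to infinity and $n-k-1$ bids to zero. The exposures of the remaining two advertisers converge to $\phi(z,y)=z^\ell/(z^\ell+y^\ell)$. By bounded convergence, this limit is $f_\ell$-stable and $\eps$-envy-free. For the group of both advertisers, $X\equiv1/2$ and
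\[U(1)=\int_0^1\frac{z^\ell}{1+z^\ell}\,dz\le\int_0^1\frac z{1+z}\,dz=1-\ln2.\]
Lemma~\ref{lem:tie}(b) gives $14\sqrt{\ell\eps}\ge\ln2-1/2$.
\end{proof}

\section{Deferred Proofs from Section~\ref{sec:empty}}
\begin{proof}[Proof of Theorem~\ref{thm:empty}]
\emph{Impossibility.} Consider such a mechanism with welfare ratio $\rho$, and assume without loss of generality that it is anonymous. Lemma~\ref{lem:tie}(a) for a group of two advertisers gives
\[\int_0^y\phi(z,y)\,dz=\int_0^y\phi(z,z)\,dz.\]
Both integrands are continuous, and the first is at most the second by cross-monotonicity. So $\phi(z,y)=\phi(z,z)$ for all $z\le y$. In other words, lowering a higher bid to an advertiser's own level does not change her exposure.

Take $v_r=\zeta^r$ for a small $\zeta>0$. Then $x_r(v)$ is also the exposure of advertiser $r$ after the first $r-1$ bids are lowered to $\zeta^r$. At that profile the welfare is at most $\zeta^r(r\,x_r(v)+k\zeta)$, and the optimum is at least $\zeta^rB_r$. Hence $x_r(v)\ge\rho B_r/r-k\zeta$. Summing over $r\le m$ gives
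\[B_m\ge\rho\sum_{r\le m}\frac{B_r}r-mk\zeta.\]
Letting $\zeta\to0$ shows that $\rho\le\rho^*$.

\emph{Feasibility of \eqref{eq:serial}.} The function $g$ is nonincreasing and at most $1$. After sorting the bids, $N(\theta v_i)\ge i$ for $\theta\le1$, so $x_i\le g(i)$. Any $m$ advertisers therefore have total exposure at most $\sum_{r\le m}g(r)\le B_m$. A nonnegative vector with this property for all $m$ is weakly submajorized by $\beta$. It therefore equals $M\beta$ for a nonnegative matrix $M$ whose row and column sums are at most $1$ \cite[Chapter~2]{MOA}.

\emph{Truthfulness and envy.} We have $N(\theta v_i)=1+|\{i'\ne i:v_{i'}\ge\theta v_i\}|$. So $x_i$ is nondecreasing in $v_i$, cross-monotone and scale-free. Moreover, $x_i$ does not change while a rival's bid varies in $[v_i,\infty)$. The first integral in \eqref{eq:up} therefore vanishes, and \eqref{eq:up} and \eqref{eq:down} show that the mechanism is envy-free.

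\emph{Stability.} Let $v'$ be within a factor $\lambda$ of $v$. Then $v'_{i'}\ge\theta v'_i$ implies $v_{i'}\ge\theta v_i/\lambda^2$. With $N$ counting the bids of $v$,
\[x_i(v')\ge\int_0^1g\big(N(\theta v_i/\lambda^2)\big)\,d\theta\ge\int_0^{\lambda^{-2}}g\big(N(\theta v_i)\big)\,d\theta\ge x_i(v)-f_1(\lambda).\]
The same holds with $v$ and $v'$ exchanged, and $f_1\le f_\ell$ for $\ell\ge1$.

\emph{Welfare.} On every profile,
\[\sum_iv_ix_i=\sum_i\int_0^{v_i}g(N(y))\,dy=\rho^*\int_0^\infty B_{N(y)}\,dy=\rho^*\,\OPT(v).\qedhere\]
\end{proof}

\end{document}
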